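# Acceleration by Rescaling Alone for Stochastic Gradient Methods, and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shang et al. proposed to speed up variance reduced methods by multiplying the iterate by a scalar, which may be negative. We determine how much such rescaling can achieve without momentum and without long steps. On quadratic finite sums, including ridge regression, it can achieve full acceleration in exact arithmetic. With one predetermined scalar per epoch, SVRG attains the optimal $O((n+\sqrt{n\kappa})\log(1/\varepsilon))$ complexity up to a logarithmic factor. Even the plain incremental gradient method, which stores a single vector, needs only $O(\sqrt\kappa\log(1/\varepsilon))$ passes. The gain requires negative scalars, and we prove a trade-off between their number and the complexity that is tight up to the same logarithmic factor. A sufficient decrease condition excludes negative scalars, and so excludes acceleration. For general smooth convex problems, we construct one function of $O(\log\kappa)$ variables on which every real sequence of scalars needs $\Omega(\kappa/\log^7\kappa)$ steps to halve the error, even if the sequence is chosen with full knowledge of the function.

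## 1 Introduction

Variance reduced methods such as SVRG [2] and SAGA [3] minimize an average of $n$ smooth functions with condition number $\kappa$ using $O((n+\kappa)\log(1/\varepsilon))$ component gradients. Momentum reduces this to $O((n+\sqrt{n\kappa})\log(1/\varepsilon))$ [4], which is optimal for ill-conditioned problems [5, 6]. Step size schedules give a second, weaker means of acceleration [8, 9].

Shang, Liu, Cheng, Ng and Yoshida [1] studied a third operation, the replacement of an iterate $x$ by $\theta x$. They choose $\theta$ by a sufficient decrease criterion and explicitly allow $\theta<0$. We call a negative coefficient a *reversal*. In their experiments, a small number of rescalings, combined with momentum, often outperforms accelerated methods. Their stated bounds, however, have the same order as those of SVRG.

This leaves open whether any rule for $\theta$ can improve that order. We answer the question for rescaling used alone. The main contributions are as follows, with $\Lambda=\log(1/\varepsilon)$.

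- For quadratic finite sums, we show that SVRG with $J$ predetermined rescalings and a suitable index order has complexity
$$O\Big((n+\sqrt{n\kappa})\Lambda+\frac{\kappa\Lambda^2}{J+\Lambda}\Big),$$
up to a logarithmic factor multiplying $\kappa$. This ranges from the rate of SVRG to that of Katyusha [4].
- We show that rescaling can also replace variance reduction. On quadratics, the incremental gradient method with rescaling needs $O(\sqrt\kappa\Lambda)$ passes. Without rescaling, every constant step size needs a number of passes polynomial in $1/\varepsilon$ [7].
- We prove a matching lower bound for SVRG with at most $J$ reversals and any number of positive rescalings. In particular, rescalings that never increase the objective leave the complexity at $\Omega(\kappa\Lambda)$.
- For general smooth convex problems, we prove that no choice of coefficients improves on the order of gradient descent by more than a polylogarithmic factor. The proof forces any faster run to solve a version of the Chinese rings puzzle.

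## 2 Preliminary and Related Work

We consider the problem
$$\min_{x\in\mathbb R^d}F(x)=\frac1n\sum_{i=1}^nf_i(x),\tag{1}$$
with minimizer $x^*$ and minimum $F^*$. All methods start at the center of rescaling, which we take to be the origin.

**Assumption 1.** Each $f_i$ is convex and $L$-smooth, and $F$ is $\mu$-strongly convex. We write $\kappa=L/\mu$.

**Assumption 2.** Each $f_i$ is quadratic, with $\nabla f_i(x)=H_ix-b_i$. The averages of the $H_i$ and the $b_i$ are $H$ and $b$.

Ridge regression satisfies both assumptions when the regularizer is included in each $f_i$.

For gradient descent, predetermined step sizes give full acceleration on quadratics [8]. On general smooth convex functions they give the silver rate [9], which was recently shown to be optimal for deterministic schedules [10, 11, 12]. Those lower bounds do not allow rescaling. The closest negative result known to us is that of Luner and Grimmer [13], who find that a single final extrapolation about the starting point gives only a lower-order gain. Our lower bounds allow a rescaling after every step, and hold for all coefficient sequences on one instance. Objective-minimizing rescaling has also been studied for coordinate descent on quadratics [14].

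Our proofs use several earlier ideas:

- Polynomial acceleration of a stationary iteration is classical [15]. Property 1 below is Horner's rule, which has been used in a similar way for PageRank [16]. Lemma 1 uses incomplete polynomials [17].
- A forward and a backward sweep are used to symmetrize SSOR [18]. The reuse of samples in variance reduction is studied in [19].
- Lemma 5 is in the spirit of Newman's inequality [20] and of the comparison theorems for Descartes systems [21].
- The function in Theorem 4 is a smoothed form of Nemirovski's function [22], with the norm-dependent offsets of Garg et al. [23].

## 3 Stochastic Gradient Methods with Rescaling

In this section, we describe the iterates that rescaling can reach. We then give an index order for SVRG and a choice of coefficients.

### 3.1 The Rescaling Technique

Let $\mathcal E$ be the map computed by one epoch of a base method. The rescaled method is
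$$\tilde x^0=0,\qquad \tilde x^s=\theta_s\,\mathcal E(\tilde x^{s-1}),\quad s=1,\dots,S.\tag{2}$$
Unrolling (2) gives the following identity.

**Property 1.** *If $\mathcal E(x)=Mx+g$, then*
$$\tilde x^S=q(M)g,\qquad q(t)=\sum_{j=0}^{S-1}q_jt^j,\qquad q_j=\theta_S\theta_{S-1}\cdots\theta_{S-j}.$$
*If also $\mathcal E(x^*)=x^*$, then $x^*-\tilde x^S=p(M)x^*$, where $p(t)=1-(1-t)q(t)$.*

Every $q$ whose $S$ coefficients are nonzero arises in this way: take $\theta_S=q_0$ and $\theta_{S-j}=q_j/q_{j-1}$. A run with at most $J$ reversals produces a sequence $(q_j)$ with at most $J$ sign changes, where zeros are ignored.

### 3.2 A Symmetric Epoch for SVRG

Property 1 requires the same matrix $M$ in every epoch, and Chebyshev acceleration requires a real spectrum. We obtain both by drawing one palindromic index sequence and reusing it.

**Algorithm 1: SVRG-R**

**Input:** an even epoch length $m$, a step size $\eta$, and coefficients $\theta_1,\dots,\theta_S$.

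**Initialize:** $\tilde x^0=0$. Draw $i_1,\dots,i_{m/2}$ independently and uniformly from $\{1,\dots,n\}$, and set $i_{m+1-k}=i_k$.

For $s=1,\dots,S$:

1. Set $x_0=\tilde x^{s-1}$ and compute $\nabla F(x_0)$.
2. For $k=1,\dots,m$, set $x_k=x_{k-1}-\eta\,[\nabla f_{i_k}(x_{k-1})-\nabla f_{i_k}(x_0)+\nabla F(x_0)]$.
3. Set $\tilde x^s=\theta_s\cdot\frac1m\sum_{k=1}^mx_{k-1}$.

**Output:** $\tilde x^S$.

Apart from the choice of indices and coefficients, this is Algorithm 1 of [1] with the momentum switched off ($\sigma=1$) and one coefficient per epoch.

We also consider **IG-R**. This is (2), where $\mathcal E$ applies $x\leftarrow x-\eta\nabla f_i(x)$ for $i=1,\dots,n$ in turn. It keeps no snapshot, gradient table or momentum vector.

### 3.3 Coefficients for Quadratic Problems

**Lemma 1.** *Let $0<\delta<1$, and let $0\le J\le S/2$ be an integer. There are coefficients depending only on $(\delta,S,J)$, with $\theta_s=1$ for all $s>J$, such that*
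$$|p(t)|\le3\exp\Big(-\tfrac14\big(\delta S+\sqrt{\delta SJ}\big)\Big)\qquad\text{for all }t\in[-\tfrac14,\,1-\delta].$$

The coefficients are constructed in Appendix A.

### 3.4 Implementation and Scope

A rescaling costs $O(d)$ operations, and our coefficients require no objective values. However, the products $q_j$ can be exponentially large in $J$, and they amplify rounding errors. The upper bounds are therefore statements about exact arithmetic, and we do not propose them as practical solvers.

In [1], the coefficient also enters a momentum term and varies inside an average. A free coefficient in those positions acts as a momentum parameter or a step size. For example, with $\sigma=1$ and $m=2$, two coefficients summing to $2$ give a gradient step of any length. Our lower bounds concern rescaling of the iterate as in (2), and do not cover those other uses.

## 4 Convergence Guarantees

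In this section, we analyze SVRG-R and IG-R under Assumptions 1 and 2.

### 4.1 Convergence Analysis of SVRG-R

Fix a failure probability $\rho\in(0,1)$, and set
$$m=2n,\qquad\eta=\frac1{21000\,L\log(4nd/\rho)},\qquad\delta=\frac{\eta m\mu}{8(1+\eta m\mu)}.\tag{3}$$

**Lemma 2.** *The epoch map of SVRG-R is $\mathcal E(x)=x^*+M(x-x^*)$, where $M$ is self-adjoint for the inner product $x^THy$. Under (3), with probability at least $1-\rho$, all eigenvalues of $M$ lie in $[-\frac18,1-\delta]$.*

**Theorem 1.** *Use the parameters (3) and the coefficients of Lemma 1. With probability at least $1-\rho$,*
$$F(\tilde x^S)-F^*\le9\exp\Big(-\tfrac12\big(\delta S+\sqrt{\delta SJ}\big)\Big)\,[F(0)-F^*].$$

We say that $x$ has *relative error* at most $\varepsilon$ if $F(x)-F^*\le\varepsilon[F(0)-F^*]$.

**Corollary 1.** *Let $J\ge0$, $\Lambda=\log(1/\varepsilon)\ge1$ and $\tilde\kappa=\kappa\log(4nd/\rho)$. With at most $J$ coefficients different from $1$, SVRG-R reaches relative error $\varepsilon$ with probability at least $1-\rho$, using*
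$$O\Big((n+\sqrt{n\tilde\kappa})\Lambda+\frac{\tilde\kappa\Lambda^2}{J+\Lambda}\Big)$$
*component gradients.*

The proofs are given in Appendix A.

### 4.2 Convergence Analysis of IG-R

The fixed point of an incremental pass is biased, and the bias vanishes with the step size. Small steps normally slow the method down. Under rescaling they do not.

**Theorem 2.** *Let $\kappa\ge2$, $0<\eta\le1/(8nLS^2)$ and $\bar b=\frac1n\sum_i\|b_i\|$. There are coefficients depending only on $(n\eta,L,\mu,S)$ for which IG-R satisfies*
$$\|\tilde x^S-x^*\|\le2e^{-2S/\sqrt\kappa}\|x^*\|+300\,S^4n\eta\kappa\,\bar b.$$

The proof is given in Appendix B. Thus $S=O(\sqrt\kappa\log(1/\varepsilon))$ passes give $\|\tilde x^S-x^*\|\le\varepsilon(\|x^*\|+\bar b/\mu)$, with a constant step size of order $\varepsilon/(nLS^4)$. When $\theta_s\equiv1$, the worst-case objective error on quadratics is $\Omega(1/S^2)$ for every constant step size [7].

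## 5 Lower Bounds

In this section, we show that the gains above need both reversals and quadratic structure. The instances in Theorems 3 and 4 have $f_1=\dots=f_n=F$, so every stochastic gradient is exact and the index order is irrelevant. Each instance is fixed before the coefficients are chosen.

### 5.1 The Number of Reversals

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $\kappa\ge5000$, $0<\eta\le1/L$, $m\ge2$, $S\ge1$ and $J\ge0$, and put $N=Sm$. There is a problem satisfying Assumptions 1 and 2, with $F(0)>F^*$, on which every run of SVRG-R with at most $J$ reversals satisfies*
$$F(\tilde x^s)-F^*\ge\exp\Big(-C\Big(1+\frac N\kappa+\sqrt{\frac{NJ}\kappa}\Big)\Big)[F(0)-F^*]\qquad\text{for all }s\le S.$$

The case $m=2$ is gradient descent with a rescaling after every step.

**Corollary 2.** *Let $\kappa\ge2n$ be sufficiently large, and let $\varepsilon\le\kappa^{-2}$. For every $m$ and every $\eta\le1/L$, SVRG-R with at most $J$ reversals needs, in the worst case over quadratic problems,*
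$$\Omega\Big(\sqrt{n\kappa}\,\Lambda+\frac{\kappa\Lambda^2}{J+\Lambda}\Big)$$
*component gradients to reach relative error $\varepsilon$.*

This matches Corollary 1 for every $J$, up to the difference between $\kappa$ and $\tilde\kappa$.

The criterion of [1] guarantees $F(\theta y)\le F(y)$ at the point $y$ being rescaled. That inequality is enough to prevent acceleration.

**Corollary 3.** *In the setting of Theorem 3, suppose that every rescaling satisfies $F(\theta_sy)\le F(y)$, where $y=\mathcal E(\tilde x^{s-1})$. Then the bound holds with $J=0$. For $\varepsilon$ below an absolute constant, $\Omega(\kappa\Lambda)$ steps are therefore necessary.*

The proofs are given in Appendix C.

### 5.2 General Smooth Convex Problems

Here we allow more freedom. A *rescaled run* starts at $\tilde x^0=0$. In epoch $s$, it takes one or more gradient steps from $\tilde x^{s-1}$ with arbitrary positive step sizes. It then forms any convex combination of the points visited in that epoch, including the first, and multiplies it by any real $\theta_s$ to obtain $\tilde x^s$. For identical components, this includes SVRG-R and IG-R.

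**Theorem 4.** *Let $D\ge2$ be an integer, and let $\kappa\ge64D^2$. There is an $L$-smooth, $\mu$-strongly convex $F:\mathbb R^D\to\mathbb R$ with the following property. Every rescaled run with $S\le2^{D-2}$ epochs, whose step sizes sum to at most $2^{-29}\mu^{-1}D^{-13/2}$, satisfies*
$$F(\tilde x^S)-F^*\ge\tfrac12[F(0)-F^*]>0.$$

**Corollary 4.** *There is an absolute constant $c>0$ such that the following hold for rescaled runs with at most $N$ gradient steps, each of size at most $1/L$.*

*(SC) For every sufficiently large $\kappa$, there is an $L$-smooth, $\mu$-strongly convex function of $O(\log\kappa)$ variables on which relative error below $1/2$ requires $N\ge c\kappa/\log^7\kappa$.*

*(NSC) For every $N\ge2$, there is an $L$-smooth convex function with $x^*\ne0$ on which every such run has*
$$F(\tilde x^S)-F^*\ge\frac{cL\|x^*\|^2}{N\log^7N}.$$

Gradient descent without rescaling matches both bounds up to the logarithms.

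The proofs are given in Appendix D. The idea is that a short step can substantially turn the trailing coordinates only while they are tiny compared with the leading ones. Entering that state and leaving it each require the same maneuver one coordinate earlier. The cost therefore doubles with every coordinate, as in the Chinese rings puzzle.

## 6 Conclusion & Future Work

On quadratic finite sums, rescaling can replace momentum, and it can also replace variance reduction. The speedup of SVRG is governed by the number of reversals, which a sufficient decrease condition forces to be zero on our hard instance. On general smooth convex problems, no rule for the coefficient gives a polynomial speedup.

Three questions remain open. The first is whether the logarithms in Corollaries 1 and 4 can be removed. The second is whether a method storing one vector can reach the $\sqrt{n\kappa}$ rate on quadratics. The third is the case of Lasso, which is neither quadratic nor smooth.

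---

# Supplementary Materials

## Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\preceq$ for the semidefinite order. $T_J$ is the Chebyshev polynomial of the first kind of degree $J$. Auxiliary symbols are local to the proof or appendix in which they are defined.

## Appendix A: Proofs of Lemmas 1 and 2, Theorem 1 and Corollary 1

**Proof of Lemma 1.** We use the inequality $|t|\le e^{-(1-t)}$, which holds on $[-\frac14,1]$.

If $J\le\delta S$, take all $\theta_s=1$. Then $p(t)=t^S$ and $|p(t)|\le e^{-\delta S}$, which implies the claim.

If $J>\delta S$, put $w=4J/S$ and $u=(1-\delta-t)/w$, and define
$$p(t)=t^{S-J}\,\frac{T_J(1-2u)}{T_J(1+2\delta/w)}.$$
Then $p(1)=1$. On $[-\frac14,1-\delta]$ we have $u\ge0$ and
$$|t|^{S-J}\le e^{-(S-J)wu}\le e^{-2Ju}.$$
Also, $|T_J(1-2u)|$ is at most $1$ for $u\le1$, and at most $(4u)^J\le e^{2Ju}$ for $u\ge1$. Hence $|p(t)|\le1/T_J(1+2\delta/w)$.

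For $0\le y\le1$, we have $T_J(1+2y)\ge\frac12(1+2\sqrt y)^J\ge\frac12e^{J\sqrt y}$. Taking $y=\delta S/(4J)$ gives
$$|p(t)|\le2e^{-\sqrt{\delta SJ}/2}\le2e^{-(\delta S+\sqrt{\delta SJ})/4}.$$

The polynomial $q=(1-p)/(1-t)$ has degree $S-1$, and $q_j=1$ for $j<S-J$. Replace each zero coefficient by a nonzero number, small enough that the bound holds with $3$ in place of $2$. Section 3.1 then gives the coefficients, and $\theta_s=1$ for $s>J$. ∎

Before proving Lemma 2, we give two auxiliary results. Put $\lambda=1/(\eta m)$, and for $0<h\le1/\eta$ define
$$\bar D_k(h)=\frac{1-(1-\eta h)^k}h,\qquad\bar B(h)=\frac1m\sum_{k=0}^{m-1}\bar D_k(h).$$

**Lemma 3.** *For $m\ge2$ and $0\le k\le m$, both $\bar D_k(h)$ and $\bar B(h)$ lie in $[0,\min\{1/h,1/\lambda\}]$. Moreover, $\bar B(h)\ge1/(4(h+\lambda))$.*

*Proof.* The upper bounds follow from $(1-\eta h)^k\ge\max\{0,1-k\eta h\}$. Since $(1-\eta h)^k\le1/(1+k\eta h)$,
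$$\bar D_k(h)\ge\frac{k\eta}{1+k\eta h}\ge\frac{k/m}{h+\lambda}.$$
The average of $k/m$ over $0\le k<m$ is at least $1/4$. ∎

**Lemma 4** (rectangular matrix Freedman inequality [24, Corollary 1.3]). *Let $X_j$ be a finite sequence of $d_1\times d_2$ martingale differences. Suppose that, almost surely, $\|X_j\|\le R$, and that both $\|\sum_j\mathbb E_{j-1}X_jX_j^T\|$ and $\|\sum_j\mathbb E_{j-1}X_j^TX_j\|$ are at most $v$. Then*
$$\Pr\Big(\Big\|\sum_jX_j\Big\|\ge t\Big)\le(d_1+d_2)\exp\Big(-\frac{t^2/2}{v+Rt/3}\Big).$$

**Proof of Lemma 2.**

*Step 1: symmetry.* Let $\ell=m/2$, $A_k=I-\eta H_{i_k}$ and $P_{k,j}=A_k\cdots A_{j+1}$, with $P_{k,k}=I$. The inner iterates are $x_k=x_0-D_k\nabla F(x_0)$, where
$$D_0=0,\qquad D_k=A_kD_{k-1}+\eta I=\eta\sum_{j=1}^kP_{k,j}.$$
Thus $M=I-BH$, with $B=\frac\eta m\sum_{1\le j\le k\le m-1}P_{k,j}$.

The palindromic order gives $P_{k,j}^T=P_{m-j,m-k}$. The terms with $j>\ell$ are therefore the transposes of the terms with $k<\ell$. For $j\le\ell\le k$, we have $P_{k,j}=P_{\ell,m-k}^TP_{\ell,j}$. Consequently,
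$$B=\frac1m\sum_{k<\ell}(D_k+D_k^T)+\lambda D_\ell^TD_\ell.\tag{4}$$
So $B$ is symmetric, and $M$ is self-adjoint for $x^THy$. Formula (4) involves only the independent indices $i_1,\dots,i_\ell$. It also holds for $\bar B(H)$ and $\bar D_k(H)$, which correspond to the case $H_i\equiv H$.

*Step 2: concentration.* Define
$$G=H+\lambda I,\quad Y_k=D_kG^{1/2},\quad\bar Y_k=\bar D_k(H)G^{1/2},\quad E_k=Y_k-\bar Y_k.$$
Lemma 3 gives $\lambda\|\bar Y_k\|^2\le2$ and $\|H^{1/2}\bar Y_k\|^2\le2$. The recursion for $D_k$ gives
$$E_k=\eta\sum_{j=1}^k(I-\eta H)^{k-j}(H-H_{i_j})Y_{j-1}.\tag{5}$$

Let $\nu=1/48$, and call $k$ *good* if
$$\sqrt\lambda\max_{j\le k}\|E_j\|\le\nu\qquad\text{and}\qquad\Big\|\frac1m\sum_{j\le k}E_j^THE_j\Big\|\le\nu^2.\tag{6}$$
Let $\chi_j$ be the indicator that $j-1$ is good. It is determined by $i_1,\dots,i_{j-1}$ and is nonincreasing in $j$. The triangle inequality, applied to single and to stacked matrices, gives
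$$\chi_j\lambda\|Y_{j-1}\|^2\le4,\qquad\Big\|\frac1m\sum_{j\le\ell}\chi_jY_{j-1}^THY_{j-1}\Big\|\le4.\tag{7}$$

Consider deterministic $d_1\times d$ matrices $K_1,\dots,K_\ell$ satisfying
$$\|K_j\|^2\le\frac\eta m,\qquad\Big\|\sum_jK_jHK_j^T\Big\|\le\frac1m.\tag{8}$$
The matrices $X_j=\chi_jK_j(H-H_{i_j})Y_{j-1}$ are martingale differences. We have $\|H-H_i\|\le L$ and $\mathbb E(H-H_i)^2\preceq LH$. Together with (7) and (8), these give $\|X_j\|\le2\eta L$ and
$$\sum_j\mathbb E_{j-1}X_j^TX_j\preceq\frac{\eta L}m\sum_j\chi_jY_{j-1}^THY_{j-1}\preceq4\eta L\,I,$$
$$\sum_j\mathbb E_{j-1}X_jX_j^T\preceq\frac{4L}\lambda\sum_jK_jHK_j^T\preceq4\eta L\,I.$$
By Lemma 4, $\|\sum_jX_j\|\le\nu$ except with probability at most $(d_1+d)e^{-\nu^2/(9\eta L)}$.

We apply this bound to $\ell+1$ choices of $(K_j)$.

- For each $k\le\ell$, take $K_j=\sqrt\lambda\,\eta(I-\eta H)^{k-j}\mathbf 1_{j\le k}$. Condition (8) follows from $\sum_{r\ge0}\eta H(I-\eta H)^{2r}\preceq I$.
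- Take $K_j$ to be the vertical stack, over $k=1,\dots,\ell$, of the blocks $m^{-1/2}\eta H^{1/2}(I-\eta H)^{k-j}\mathbf 1_{j\le k}$. The same geometric sum gives the first part of (8). For the second part, $\sum_jK_jHK_j^T=ZZ^T/m$, where $Z$ has blocks $\eta H(I-\eta H)^{k-j}\mathbf 1_{j\le k}$. In an eigenbasis of $H$, the matrix $Z$ is nonnegative with row and column sums at most $1$, so $\|Z\|\le1$.

The total failure probability is at most $(3\ell+1)d\,e^{-1/(20736\eta L)}\le\rho$.

Outside the failure event, the matrices obtained by inserting $\chi_j$ into the $j$th term of (5) satisfy (6) with $k=\ell$. Since $0$ is good, induction on $k$ shows that all $\chi_k=1$ and that these matrices equal $E_k$. Hence $\ell$ is good.

*Step 3: the spectrum.* Suppose that $\ell$ is good. For a unit vector $z$, Cauchy–Schwarz and (6) give
$$\Big\|\frac1m\sum_{k<\ell}G^{1/2}E_kz\Big\|^2\le\frac\ell{m^2}\sum_{k<\ell}\big(\|H^{1/2}E_kz\|^2+\lambda\|E_kz\|^2\big)\le\nu^2.$$
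Also,
$$\lambda\|Y_\ell^TY_\ell-\bar Y_\ell^T\bar Y_\ell\|\le\lambda\|E_\ell\|(\|Y_\ell\|+\|\bar Y_\ell\|)\le4\nu.$$
By (4), $\|G^{1/2}(B-\bar B(H))G^{1/2}\|\le6\nu=1/8$. Lemma 3 then yields
$$\tfrac18G^{-1}\preceq B\preceq\tfrac98H^{-1}.$$
The eigenvalues of $BH$ therefore lie in $[\frac\mu{8(\mu+\lambda)},\frac98]=[\delta,\frac98]$. ∎

**Proof of Theorem 1.** We have $F(x)-F^*=\frac12(x-x^*)^TH(x-x^*)$. By Property 1 and the self-adjointness of $M$, the relative error of $\tilde x^S$ is at most the maximum of $p^2$ over the spectrum of $M$. Lemmas 1 and 2 bound this maximum as claimed. ∎

**Proof of Corollary 1.** For a large constant $C$, let $S$ be the least even integer with
$$S\ge C\Big(\frac\Lambda{\sqrt\delta}+\frac{\Lambda^2}{\delta(J+\Lambda)}\Big).$$
Apply Theorem 1 with $J'=\min\{J,S/2\}$. If $J'=S/2$, then $\sqrt{\delta SJ'}\ge C\Lambda/\sqrt2$. Otherwise, $\delta S(J+\Lambda)\ge C\Lambda^2$ implies that $\delta S\ge C\Lambda/2$ or $\delta SJ'\ge C\Lambda^2/2$. In all cases the relative error is at most $\varepsilon$. Finally, an epoch costs $O(n)$ gradients, and $1/\delta=O(1+\tilde\kappa/n)$. ∎

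## Appendix B: Proof of Theorem 2

Put $h=n\eta$ and $P_i=(I-\eta H_n)\cdots(I-\eta H_{i+1})$, with $P_n=I$. One pass is the map $x\mapsto Mx+g$, where
$$I-M=\eta\sum_iP_iH_i,\qquad g=\eta\sum_iP_ib_i.$$
Since $\|P_i\|\le1$ and $\|I-P_i\|\le hL$, we can write $I-M=h(H+\Delta)$ and $g=h(b+\beta)$, with
$$\|\Delta\|\le hL^2,\qquad\|\beta\|\le hL\bar b,\qquad\|b+\beta\|\le\bar b.$$

Define a polynomial $Q$ of degree $S-1$ by
$$1-zQ(z)=T_S\Big(\frac{L+\mu-2z}{L-\mu}\Big)\Big/\,T_S\Big(\frac{L+\mu}{L-\mu}\Big).$$
On $[\mu,L]$, the right side has absolute value at most $\min\{1,2e^{-2S/\sqrt\kappa}\}$. Hence $|Q|\le2/\mu$ on this interval, and
$$\|Q(H)b-x^*\|\le2e^{-2S/\sqrt\kappa}\|x^*\|.$$
Take $q(t)=h^{-1}Q((1-t)/h)$, so that $q(M)g=Q(H+\Delta)(b+\beta)$.

It remains to bound the perturbation. Let $\Gamma$ be the contour at distance $r=(L-\mu)/(2S^2)$ from $[\mu,L]$. Its length is at most $6L$, and $r\ge L/(4S^2)\ge2\|\Delta\|$. Thus $\Gamma$ encloses the spectra of $H$ and $H+\Delta$, and their resolvents on $\Gamma$ have norms at most $1/r$ and $2/r$.

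Bernstein's ellipse inequality [21] states that a polynomial of degree at most $S$, bounded by $1$ on $[-1,1]$, is bounded at $z\in\mathbb C$ by
$$\exp\Big(S\operatorname{arccosh}\frac{|z-1|+|z+1|}2\Big).$$
Since $\operatorname{arccosh}(1+S^{-2})\le\sqrt2/S$, we get $|Q|\le2e^{\sqrt2}/\mu\le9/\mu$ on $\Gamma$. The Cauchy formula and the resolvent identity give
$$\|Q(H+\Delta)-Q(H)\|\le\frac{6L}{2\pi}\cdot\frac9\mu\cdot\frac{2\|\Delta\|}{r^2}\le288\,S^4h\kappa.$$
Together with $\|Q(H)\beta\|\le2h\kappa\bar b$, this proves the bound for $q(M)g$ with constant $290$.

Finally, $\|M\|\le1$ and $\|g\|\le h\bar b$. Replacing each zero coefficient of $q$ by $1/S$ therefore changes $q(M)g$ by at most $h\bar b$. Section 3.1 now gives the required coefficients. ∎

## Appendix C: Proofs of Theorem 3 and Corollaries 2 and 3

We first bound how fast a polynomial with few sign changes can grow.

**Lemma 5.** *Let $J\ge1$ be an integer, and let $a,K,t_*>0$. Put*
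$$u_i=1+a+\frac{i^2}{2KJ},\qquad t_i=\frac{t_*}{u_i},\qquad i=0,\dots,J.$$
*There are weights $W_i\ge0$ with $\sum_iW_i\le e^{aK}\cosh(\pi\sqrt{2aKJ})$ such that*
$$|q(t_*)|\le\sum_iW_i|q(t_i)|$$
*for every real polynomial $q$ of degree at most $K$ whose coefficients have at most $J$ sign changes.*

*Proof.* Let $R(u)=u^{\lfloor K\rfloor}q(t_*/u)$. Group its monomials into consecutive runs of equal sign. Then $R$ lies in the span of $J+1$ nonzero polynomials $R_0,\dots,R_J$ with nonnegative coefficients, where all exponents of $R_b$ are smaller than those of $R_{b+1}$. If there are too few runs, we append monomials of higher degree.

For integers $0\le n_0<\dots<n_J$, the determinant $\det[y_i^{n_b}]$ equals $\prod_{i<l}(y_l-y_i)$ times a Schur polynomial. Schur polynomials are nonzero and have nonnegative coefficients [25]. By multilinearity,
$$\det[R_b(y_i)]=\Sigma(y)\prod_{i<l}(y_l-y_i),$$
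where $\Sigma$ is positive and nondecreasing in each variable on the positive orthant.

Let $u^{(i)}$ be the vector $(u_0,\dots,u_J)$ with $u_i$ replaced by $1$. Cramer's rule gives
$$R(1)=\sum_i\frac{\Sigma(u^{(i)})}{\Sigma(u)}\,L_i\,R(u_i),\qquad L_i=\prod_{l\ne i}\frac{1-u_l}{u_i-u_l}.$$
Each ratio $\Sigma(u^{(i)})/\Sigma(u)$ lies in $(0,1]$, because $u_i>1$. So we may take $W_i=|L_i|u_i^K$, which does not depend on $q$.

Put $z=2aKJ$, $\epsilon_0=1$, and $\epsilon_i=2$ for $i\ge1$. Then
$$|L_i|=\prod_{l\ne i}\frac{z+l^2}{|l^2-i^2|}=\frac{\epsilon_iz}{z+i^2}\cdot\frac{(J!)^2}{(J-i)!\,(J+i)!}\cdot\prod_{l=1}^J\Big(1+\frac z{l^2}\Big).$$
The middle factor equals $\prod_{r=1}^i(1-\frac i{J+r})\le e^{-i^2/(2J)}$, while $u_i^K\le e^{aK+i^2/(2J)}$. The product formula for $\sinh$ and the partial fraction expansion of $\coth$ give
$$\sum_iW_i\le e^{aK}\,\frac{\sinh(\pi\sqrt z)}{\pi\sqrt z}\sum_{i\in\mathbb Z}\frac z{z+i^2}=e^{aK}\cosh(\pi\sqrt z).\qquad∎$$

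**Proof of Theorem 3.** We may assume $1\le J\le S$, since replacing $J=0$ by $J=1$ only changes $C$. In this proof, put $\delta=m\eta\mu\le m/\kappa$.

With identical quadratic components, an epoch multiplies the error along an eigenvector of $H$ with eigenvalue $h$ by
$$\tau(h)=1-h\bar B(h)=\frac{1-(1-\eta h)^m}{m\eta h}.$$

We will find finitely many nodes $y_r\in\tau([\mu,L])$ and probability weights $\omega_r$ such that
$$\sum_r\omega_r|p(y_r)|\ge\exp\big(-O(1+N/\kappa+\sqrt{NJ/\kappa})\big)\tag{9}$$
whenever $p=1-(1-t)q$, $\deg q<S$, and $q$ has at most $J$ sign changes.

This suffices. Choose $h_r\in[\mu,L]$ with $\tau(h_r)=y_r$, and let
$$F(x)=\tfrac12\sum_rh_r\big(x_r-\sqrt{\omega_r/h_r}\big)^2.$$
By Property 1, the relative error of $\tilde x^s$ is $\sum_r\omega_rp(y_r)^2$ for some such $p$. This is at least the square of the left side of (9).

*Case 1: $\delta\le1/2200$.* Put $w=\min\{1,\kappa\delta\}/8$. Lemma 3 gives $1-\tau(\mu)\le\delta$ and $1-\tau(L)\ge w$. Hence $\tau([\mu,L])$ contains $[1-w,1-\delta]$.

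Apply Lemma 5 with $K=S/w$, $a=128\delta$ and $t_*=e^{-2\delta}$. We have
$$\delta K=8S\max\{\delta,1/\kappa\}\le8N/\kappa.$$
Therefore the positive integer $k=\lceil aK+\pi\sqrt{2aKJ}\rceil$ satisfies
$$k=O(1+N/\kappa+\sqrt{NJ/\kappa}),\qquad\sum_iW_i\le e^k.$$

Let $\xi=2\delta/k$, and define the difference operator
$$(\mathcal Dg)(t)=\sum_{l=0}^k(-1)^l\binom kl\,g(te^{-l\xi}).$$
It multiplies the coefficient of $t^j$ by $(1-e^{-j\xi})^k\ge0$. So Lemma 5 applies to $\mathcal Dq$.

The image of $1/(1-t)$ under $\mathcal D$ is $\Psi(t)=\sum_{j\ge1}(1-e^{-j\xi})^kt^j$. Keeping only the terms with $j\ge1/\xi$ gives
$$\Psi(t_*)\ge\frac{(1-1/e)^ke^{-k}}{e^{2\delta}-1}\ge\frac{5^{-k}}{4\delta}.$$
At the other points, we have $t_i\le e^{-a/2}$. Also, $(j\xi)^k\le(4\xi k/a)^ke^{aj/4}=16^{-k}e^{aj/4}$. Hence
$$0\le\Psi(t_i)\le16^{-k}\sum_{j\ge1}e^{-aj/4}\le\frac{16^{-k}}{32\delta}.$$

Put $g(t)=p(t)/(1-t)$, so that $\mathcal Dq=\Psi-\mathcal Dg$. Lemma 5 and the inequality $e/16<1/5$ give
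$$|\mathcal Dg(t_*)|+\sum_iW_i|\mathcal Dg(t_i)|\ \ge\ \Psi(t_*)-\sum_iW_i\Psi(t_i)\ \ge\ \frac{5^{-k}}{8\delta}.\tag{10}$$

The left side evaluates $g$ at the nodes $t_*e^{-l\xi}$ and $t_ie^{-l\xi}$. Each node is at most $e^{-2\delta}\le1-\delta$, and at least
$$1-4\delta-a-\frac J{2K}\ \ge\ 1-132\delta-\frac w2\ \ge\ 1-w.$$
The last step uses $\delta\le1/2200$ and $\kappa\ge5000$. So all nodes lie in $\tau([\mu,L])$, and $|g|\le|p|/\delta$ at each of them.

The left side of (10) is therefore at most $1/\delta$ times a weighted sum of the values $|p|$ at the nodes. The weights do not depend on $p$, and their total is at most $2^k(1+e^k)$. Normalizing them gives $\sum_r\omega_r|p(y_r)|\ge(10e)^{-k}/16$, which is (9).

*Case 2: $\delta>1/2200$.* Here $\tau(\mu)\ge\frac1{1+\delta}$ and $\tau(L)\le\frac1{\kappa\delta}\le\frac1{2(1+\delta)}$. Take as nodes the $S+1$ Chebyshev extremal points of $[\frac1{2(1+\delta)},\frac1{1+\delta}]$.

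Lagrange interpolation writes $1=p(1)$ as a linear combination of the values of $p$ at these nodes. The absolute values of the weights sum to $T_S(y)$, where $y\le4(1+\delta)$ is the image of $1$ under the affine map of the interval onto $[-1,1]$. Since
$$T_S(y)\le(8(1+\delta))^S=e^{O(\delta S)}\qquad\text{and}\qquad\delta S\le N/\kappa,$$
normalizing the absolute weights gives (9). ∎

**Proof of Corollary 2.** By Theorem 3, relative error $\varepsilon$ requires $\Lambda\le C(1+N/\kappa+\sqrt{NJ/\kappa})$. For large $\Lambda$, this forces $N=\Omega(\kappa\Lambda^2/(J+\Lambda))$.

The other term comes from the standard block construction [6], which we recall because our indices are not independent. Let $N'$ be the number of component gradients, and put
$$k=\lceil2N'/n\rceil,\qquad Q=1+\frac{\kappa-1}n,\qquad\zeta=\frac{\sqrt Q-1}{\sqrt Q+1}.$$
Let $A$ be the $2k\times2k$ matrix $\operatorname{tridiag}(-1,2,-1)$ with its last diagonal entry changed to $2-\zeta$. For $x=(x^{(1)},\dots,x^{(n)})$, set
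$$f_i(x)=\frac{L-\mu}8\big(x^{(i)T}Ax^{(i)}-2x^{(i)}_1\big)+\frac\mu2\|x\|^2.$$
Each block of $x^*$ is $(\zeta,\dots,\zeta^{2k})$, and $F$ is $Q\mu$-smooth.

An evaluation of $\nabla f_i$ extends the support by at most one coordinate, in block $i$. Linear combinations do not extend it. So at least half of the blocks of the output vanish beyond coordinate $k$, which gives $\|x-x^*\|^2\ge\zeta^{2k}\|x^*\|^2/4$. The relative error is then at least $\zeta^{2k}/(4Q)$.

Since $2\le Q\le\kappa$ and $\varepsilon\le\kappa^{-2}$, we need $k=\Omega(\sqrt Q\Lambda)$. Hence $N'=\Omega(\sqrt{n\kappa}\Lambda)$. ∎

**Proof of Corollary 3.** Use the instance of Theorem 3 for $J=0$. Since $0\le\tau<1$ on $[\mu,L]$, an epoch never increases $F$, and the first epoch strictly decreases it. By induction, every point $y$ to be rescaled satisfies $F(y)<F(0)$.

If $\theta_s\le0$, then the origin lies on the segment between $y$ and $\theta_sy$. Convexity would give $F(0)\le\max\{F(y),F(\theta_sy)\}=F(y)$, a contradiction. So the run has no reversals. ∎

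## Appendix D: Proofs of Theorem 4 and Corollary 4

For $x\in\mathbb R^D$, write $\langle x\rangle=\sqrt{1+\|x\|^2}$ and $x_{\ge j}=(x_j,\dots,x_D)$. Put
$$\omega=D^{-1/2},\qquad\gamma=\frac{D^{-3/2}}{32},\qquad a=\frac\gamma2.$$
With $\mathcal S$ the probability simplex in $\mathbb R^D$, define
$$\ell_j(x)=-x_j+2\gamma(D-j)\langle x\rangle,$$
$$\Phi(x)=\max_{w\in\mathcal S}\Big\{\sum_jw_j\ell_j(x)-\frac\gamma2\|w\|^2\Big\}+\frac\omega2\|x\|^2.$$
The maximizer $w(x)$ is the projection of $\ell(x)/\gamma$ onto $\mathcal S$.

**Lemma 6.**

1. *$\Phi$ is $\omega$-strongly convex and $(2/\gamma)$-smooth.*
2. *$\nabla\Phi(x)=\beta(x)x-w(x)$ for a scalar $\beta(x)\in[0,2]$.*
3. *If $j\ge2$ and $w_j(x)>0$, then $\|x_{\ge j-1}\|\ge\sqrt2\,a\langle x\rangle$.*
4. *If $|x_D|\le\gamma\langle x\rangle$, then $\Phi(x)-\Phi^*\ge\frac12[\Phi(0)-\Phi^*]>0$.*

*Proof.* (1) The first term of $\Phi$ is a maximum of convex functions. Its gradient is $\ell'(x)^Tw(x)$, where the Jacobian satisfies $\|\ell'(x)\|\le1+2\gamma D^{3/2}=17/16$. Projection is nonexpansive, and $\langle\cdot\rangle$ is $1$-smooth. So $\nabla\Phi$ has Lipschitz constant at most $(17/16)^2/\gamma+2\gamma D+\omega\le2/\gamma$.

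(2) Differentiation gives $\beta(x)=\omega+2\gamma\sum_jw_j(x)(D-j)/\langle x\rangle$.

(3) If $w_j>0$, optimality of $w$ gives $\ell_j-\gamma w_j\ge\ell_{j-1}-\gamma w_{j-1}$. Thus $\ell_j\ge\ell_{j-1}-\gamma$, which means
$$x_{j-1}-x_j\ge2\gamma\langle x\rangle-\gamma\ge\gamma\langle x\rangle.$$
The left side is at most $\sqrt2\|x_{\ge j-1}\|$.

(4) Evaluating at $(\omega,\dots,\omega)$ gives
$$\Phi^*\le-\omega+2\sqrt2\gamma D+\omega/2\le-0.41\omega.$$
Also, $\Phi(0)\le2\gamma D=\omega/16$. If $|x_D|\le\gamma\langle x\rangle\le\gamma(1+\|x\|^2/2)$, then taking $w=e_D$ gives $\Phi(x)\ge-3\gamma/2\ge-0.03\omega$. Hence $2\Phi(x)\ge\Phi(0)+\Phi^*$. The same lower bound at $x=0$ shows that $\Phi(0)>\Phi^*$. ∎

Let $F=(\mu/\omega)\Phi$. It is $\mu$-strongly convex and has smoothness at most $64D^2\mu\le L$. A step of size $\eta$ on $F$ is a step of size $\eta\mu\sqrt D$ on $\Phi$.

Fix a run as in Theorem 4, and let $h_s$ be the sum of its step sizes on $\Phi$ during epoch $s$. The hypothesis becomes
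$$\sum_sh_s\le2^{-29}D^{-6}=\frac{a^4}{32}.\tag{11}$$

**Lemma 7.** *If epoch $s$ starts at $x$, then $\tilde x^s=\theta_s(\alpha x+v)$, where $\frac12\le\alpha\le1$ and $\|v\|\le h_s$. Moreover, for $j\ge2$,*
$$v_{\ge j}\ne0\quad\Longrightarrow\quad\|x_{\ge j-1}\|\ge a\langle x\rangle.\tag{12}$$

*Proof.* By Lemma 6(2) and induction, every point visited in the epoch has the form $\alpha x+v$ with $1-2h_s\le\alpha\le1$. Here $v$ is a nonnegative combination of the vectors $w(y)$ at visited points $y$, with total weight at most $h_s$. Convex combinations have the same form. In particular, every visited point satisfies $\|y-x\|\le3h_s\langle x\rangle$.

If $v_{\ge j}\ne0$, then $w_i(y)>0$ for some visited $y$ and some $i\ge j$. Lemma 6(3) gives $\|y_{\ge j-1}\|\ge\sqrt2a\langle y\rangle$. Since $\langle\cdot\rangle$ is $1$-Lipschitz and $h_s\le a/32$,
$$\|x_{\ge j-1}\|\ge\big(\sqrt2a(1-3h_s)-3h_s\big)\langle x\rangle\ge a\langle x\rangle.\qquad∎$$

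If $\tilde x^S=0$, the theorem is immediate. Otherwise, discard the part of the run before the last $s$ with $\tilde x^s=0$. We may thus assume that $\tilde x^s\ne0$, and hence $\theta_s\ne0$, for $1\le s\le S$. For these times, define
$$u_j(s)=\frac{\|\tilde x^s_{\ge j}\|}{\|\tilde x^s\|}.$$

- Level $j$ is *visible* at time $s$ if $u_j(s)\ge a$.
- Level $j\ge2$ is *open* at time $s$ if $u_{j-1}(s)\ge a$ and $u_j(s)\le a^2/2$.

A level cannot be visible and open at the same time. If level $j\ge2$ is in either state, then level $j-1$ is visible.

**Lemma 8.** *Let $2\le j\le D$ and $1\le s<s'\le S$. If level $j$ is open at one of these times and visible at the other, then $s'-s\ge2^{j-2}$.*

*Proof.* We use induction on $j$. The case $j=2$ is immediate.

Let $j\ge3$. Level $j-1$ is visible at both $s$ and $s'$. We claim that it is open at some time strictly between them. The induction hypothesis then applies to both subintervals, and gives $s'-s\ge2\cdot2^{j-3}$.

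Suppose that level $j-1$ is never open in $[s,s']$. Consider the scale-invariant ratio
$$r(x)=\frac{\|x_{\ge j}\|}{\|x_{\ge j-1}\|}.$$
It is at most $a/2$ when level $j$ is open, and at least $a$ when level $j$ is visible. So it changes by at least $a/2$ between times $s$ and $s'$.

Take an epoch $e$ with $s<e\le s'$, starting at a point $x$ with $x_{\ge j-1}\ne0$. Write its result as $\theta_e(\alpha x+v)$.

- If $v_{\ge j-1}=0$, then $x_{\ge j-1}$ is multiplied by a nonzero scalar, and $r$ does not change.
- If $v_{\ge j-1}\ne0$, then (12) gives $\|x_{\ge j-2}\|\ge a\langle x\rangle$. So level $j-2$ is visible and $\|x\|\ge a$. Since level $j-1$ is not open,
$$\|x_{\ge j-1}\|>a^2\|x\|/2\ge a^3/2.$$
Thus $\alpha x_{\ge j-1}$ has norm at least $a^3/4$, which exceeds $h_e$. Adding $v_{\ge j-1}$ leaves it nonzero and moves its unit vector by at most $2h_e/(a^3/4)=8h_e/a^3$. The ratio $r$ is the norm of a projection of this unit vector, so it changes by at most the same amount.

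In both cases the tail stays nonzero, so the argument applies to every epoch of the interval in turn. By (11), the total change in $r$ is at most $a/4$. This contradiction proves the claim. ∎

**Proof of Theorem 4.** Suppose that level $D$ is visible at time $S$. Let $s\ge1$ be the first time at which level $D-1$ is visible.

Each of the first $s$ epochs starts at the origin or at a point where level $D-1$ is not visible. By (12), $v_D=0$ in all of them. Hence $\tilde x^s_D=0$, so level $D$ is open at time $s$, and $s<S$. Lemma 8 gives $S\ge s+2^{D-2}>2^{D-2}$, contrary to the hypothesis.

Therefore $|\tilde x^S_D|<a\|\tilde x^S\|\le\gamma\langle\tilde x^S\rangle$, and Lemma 6(4) completes the proof. ∎

**Proof of Corollary 4.** For (SC), take $D=\lceil\log_2\kappa\rceil+2$, so that $\kappa\ge64D^2$ for large $\kappa$. Suppose that $N\le c_0\kappa/\log^7\kappa$, with $c_0$ a small constant. Then $S\le N\le2^{D-2}$, and the step sizes sum to at most $N/L\le2^{-29}\mu^{-1}D^{-13/2}$. So Theorem 4 applies.

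For (NSC), take $\kappa=CN\log^7N$, with the constant $C$ large enough that the preceding argument applies. Theorem 4 and strong convexity give
$$F(\tilde x^S)-F^*\ge\frac\mu4\|x^*\|^2=\frac{L\|x^*\|^2}{4CN\log^7N}.\qquad∎$$
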